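\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\res}{res}

\begin{document}

\title{Closed Forms and Transcendental Values\\ of the Generalized $F$ Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the distribution function of
$((\alpha_1\chi^2_{m_1}+\cdots+\alpha_r\chi^2_{m_r})/|m|)/(\chi^2_\nu/\nu)$,
with independent chi-squares and distinct positive weights, has a closed form.
It is elementary unless $\nu$ and at least two of the $m_i$ are odd, and then it is not even Liouvillian.
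In that case, for algebraic weights, its values at positive algebraic points are transcendental with at most finitely many exceptions.
There is no exception if $r=2$ or if all $m_i=1$.
For rational data and distinct canonical leverages, it follows that the $p$-value of a nonzero Cook's $D_I$ for two or more cases is algebraic exactly when the number of error degrees of freedom is even.
\end{abstract}

\section{Introduction}

Fix weights $\alpha_1>\cdots>\alpha_r>0$ and positive integers $m_1,\ldots,m_r,\nu$, and put $|m|=m_1+\cdots+m_r$. With independent chi-square variables, the ratio
\begin{equation}
W=\frac{(\alpha_1\chi^2_{m_1}+\cdots+\alpha_r\chi^2_{m_r})/|m|}{\chi^2_\nu/\nu}
\end{equation}
has the \textit{generalized $F$ distribution}. We write $p(w)=P[W>w]$ for $w>0$, and $d$ for the number of odd $m_i$. The case $r=1$ is a scaled central $F$ distribution.

Dunkl and Ramirez (1999) expressed the $cdf$ of $W$ as an infinite series of central $F$ probabilities and as a Lauricella function, and used it to compute $p$-values. We ask whether an infinite series is really needed. Can it be summed in finite terms, either as a function of $w$ or at the single point where a $p$-value is wanted?

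For functions, finite terms will mean \textit{Liouvillian}: obtained from rational functions by finitely many algebraic operations, exponentials and indefinite integrals. For numbers, let $\Qb$ be the field of algebraic numbers, and let $\cL$ be the $\Qb$-linear span of $1$ and all logarithms of nonzero algebraic numbers. We call a number $p$ a \textit{closed-form value} if $\pi p\in\cL$. This includes all algebraic numbers, since $\pi\in\cL$. It also includes every finite $\Qb$-linear combination of central $F$ probabilities at algebraic points.

We show that $p(w)$ is elementary if $\nu$ is even or $d\leq1$, and is not Liouvillian otherwise (Theorem \ref{function}). Now let $\nu$ be odd, $d\geq2$, and the weights algebraic. Then $p(w)$ is a closed-form value for at most finitely many algebraic $w$ (Theorem \ref{finite}). There is no such $w$ if $r=2$ or if all $m_i=1$ (Theorem \ref{none}), but one does occur in an example with $r=5$. We apply these results to Cook's $D_I$ and to Hotelling's $T^2$ under a misspecified scale.

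\section{The Tail Probability of $W$ as an Abelian Integral}

The series of $F$ probabilities goes back to Robbins and Pitman (1949). Finite formulas for even degrees of freedom are due to Box (1954), and numerical inversion to Imhof (1961). The survey of Ahmed, Ghazal, Mahadi, and Al-Naffouri (2026) collects the special cases in which exact formulas survive the loss of evenness. Osan, Chu, and Yu (2026) obtained an obstruction to elementary formulas for a different statistic, the variance of a sample of three.

The transcendence theory of elliptic periods was developed by Schneider (1937) and, for periods of the third kind, by Laurent (1980). W\"ustholz (1989) and Huber and W\"ustholz (2022) reduced linear relations among abelian integrals of any genus to the existence of certain algebraic subgroups. Wolfart (1988) and Desrousseaux, Tretkoff, and Tretkoff (2008) applied W\"ustholz's theorem to algebraic values of Gauss and Lauricella functions, viewed as quotients of periods of the first kind. Masser and Zannier (2020) studied the parameter values at which an indefinite integral becomes elementary.

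Our integral has poles, need not be over a closed cycle, and lies on a curve whose Jacobian may split in ways that we do not know. What we add to this theory is a way to exclude the algebraic subgroups without finding them, by computing the sign of one real number.

\subsection{The Contour Integral}

Put $x_i=1/\alpha_i$ and $t=-\nu/(|m|w)$, so that $t<0<x_1<\cdots<x_r$. The event $W>w$ says that $\frac12(\sum\alpha_i\chi^2_{m_i}+\chi^2_\nu/t)$ is positive. Inverting the moment generating function of this variable gives
\begin{equation}
p(w)=\frac{\kappa}{2\pi\ii}J(t),\qquad J(t)=\int_\gamma\omega,\qquad
\omega=\frac{dx}{x\,(x-t)^{\nu/2}\prod_{i=1}^r(x_i-x)^{m_i/2}}.  \label{inv}
\end{equation}
Here $\kappa=(-t)^{\nu/2}\prod x_i^{m_i/2}>0$, the powers are principal, and $\gamma$ is an upward vertical line through a point of $(0,x_1)$.

\subsection{The Curve for Odd $\nu$}

Let $\nu$ be odd and $d\geq1$. Denote by $a_1<\cdots<a_d$ the $x_i$ for which $m_i$ is odd. Let $C$ be the smooth projective curve
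\begin{equation*}
v^2=Q(x)=(x-t)(a_1-x)\cdots(a_d-x),
\end{equation*}
of genus $g=\lfloor d/2\rfloor$. Its holomorphic differentials are $q(x)\,dx/v$ with $\deg q<g$. We have
\begin{equation}
\omega=R(x)\frac{dx}{v},\qquad
R(x)=x^{-1}(x-t)^{-(\nu-1)/2}\prod_{i=1}^r(x_i-x)^{-\lfloor m_i/2\rfloor}.  \label{R}
\end{equation}
We lift $\gamma$ to the sheet on which $v>0$ over $(t,a_1)$. Its endpoints lie over $\infty$, where $\omega$ is regular. Since $\omega$ changes sign under $v\mapsto-v$, it has no residue at a branch point. Its residues are real at the points where $Q>0$, and purely imaginary where $Q<0$.

Set $a_0=t$ and $a_{d+1}=\infty$. Then $Q>0$ on the intervals $I_j=(a_{2j},a_{2j+1})$, $0\leq j\leq g$. The closed real curve on $C$ lying over the closure of $I_j$ is called the oval $O_j$.

\section{Closed Forms for the $cdf$ of $W$}

\begin{theorem}\label{function}
For any distinct positive weights, the following hold.
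\begin{enumerate}
\item[(a)] If $\nu$ is even or $d=0$, then $p$ is an algebraic function of $w$.
\item[(b)] If $\nu$ is odd and $d=1$, then $p$ is elementary but not algebraic.
\item[(c)] If $\nu$ is odd and $d\geq2$, then $p$ is not Liouvillian.
\end{enumerate}
When the weights and $w$ are algebraic, $p(w)$ is an algebraic number in case (a) and a closed-form value in case (b).
\end{theorem}

\begin{proof}
In case (a), close the contour in Equation \ref{inv} on the left if $\nu$ is even, and on the right if $d=0$. Then $p$ is a finite sum of residues, each algebraic in $t$ and the weights.

In case (b), the substitution $\theta=v/(a_1-x)$ makes $\omega$ a rational differential in $\theta$, to be integrated between $-\ii$ and $\ii$. Partial fractions give $J=B_0+\sum B_l\log B_l'$, where the $B_l$ and $B_l'$ are algebraic in $t$ and the weights. It remains to prove the two negative assertions, and it suffices to do so for $J$.

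Move $t$ slightly into the upper half-plane. Let $\delta_j$ be the cycle on $C$ over the segment $[t,a_j]$, and put $J_j(t)=\int_{\delta_j}\omega$. We first show that $J_j\not\equiv0$. Let $m$ be the number of degrees of freedom attached to $a_j$, and expand
\begin{equation*}
\omega=(x-t)^{-\nu/2}(a_j-x)^{-m/2}\sum_{n\geq0}c_n(a_j-x)^n\,dx .
\end{equation*}
The $c_n$ do not depend on $t$. Infinitely many are nonzero, because the sum of the series continues to a function with a pole at $0$. For $t$ near $a_j$, termwise integration over a small circle around $t$ and $a_j$ gives
\begin{equation*}
J_j(t)=\pm2\pi\sum_{l\geq0}c_{l-1+(\nu+m)/2}\,\frac{(\nu/2)_l}{l!}\,(a_j-t)^l\not\equiv0 .
\end{equation*}

Let $M_j$ be continuation along the loop in which $t$ follows the segment, circles $a_j$ once, and returns. By the Picard--Lefschetz formula (Arnold, Gusein-Zade, and Varchenko (1988)), $M_j$ acts as the square of the Dehn twist about $\delta_j$. It therefore sends a path $\beta$ to $\beta\pm2\langle\beta,\delta_j\rangle\delta_j$, where $\langle\cdot,\cdot\rangle$ is the intersection number. Poles at the branch points do not matter, since they have no residue. The cycle $\delta_j$ crosses $\gamma$ once, so
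\begin{equation*}
M_jJ=J\pm2J_j,\qquad M_jJ_j=J_j .
\end{equation*}
Thus $J$ has infinitely many branches, which completes (b).

If $d\geq2$, then $\langle\delta_1,\delta_2\rangle=\pm1$, so $M_1J_2=J_2\pm2J_1$ and $M_2J_1=J_1\pm2J_2$. The functions $J_1$ and $J_2$ lie in the span of the branches of $J$. They are independent, since $M_1$ fixes one and moves the other. On their span, $M_1$ and $M_2$ act by
\begin{equation*}
\begin{pmatrix}1&\pm2\\0&1\end{pmatrix},\qquad
\begin{pmatrix}1&0\\ \pm2&1\end{pmatrix},
\end{equation*}
which generate a free group of rank two. Now $J$ satisfies a linear (Picard--Fuchs) equation over $\mathbb{C}(t)$. If $J$ were Liouvillian, the differential Galois group of its minimal equation would have a solvable subgroup of finite index (van der Put and Singer (2003, Section 1.5)). This group contains the monodromy group, so (c) follows.
\end{proof}

In case (c) the $pdf$ is not Liouvillian either. In particular, the $_2F_1$ formula of Dunkl and Ramirez (1999) for $r=2$ reduces to elementary functions if and only if $m_1m_2\nu$ is even.

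\section{Values of the $cdf$ at Algebraic Points}

Theorem \ref{function}(c) does not exclude a closed form at a particular $w$. We now give a necessary condition for one, and then evaluate it.

\subsection{A Test for Closed-Form Values}

In this subsection only, $C$ is any finite disjoint union of smooth projective curves over $\Qb$, and $\omega$ is any meromorphic differential on $C$ defined over $\Qb$. Let $\gamma$ be a finite sum of paths which have algebraic endpoints and avoid the poles of $\omega$. The classical normalization of abelian differentials gives
\begin{itemize}
\item a unique differential $\eta$ with at most simple poles, residues $\im\res_P\omega$, and purely imaginary periods;
\item a unique holomorphic differential $\xi$ such that $\omega-\ii\eta-\xi$ has purely imaginary periods.
\end{itemize}

We use two published results. The first is the analytic subgroup theorem (W\"ustholz (1989); Huber and W\"ustholz (2022, Chapter 6)). \textit{Let $G$ be a connected commutative algebraic group over $\Qb$, and let $u\in\Lie G_{\mathbb{C}}$ have $\exp u\in G(\Qb)$. If a linear form $\ell$ defined over $\Qb$ vanishes at $u$, then there is a connected algebraic subgroup $H$ with $u\in\Lie H_{\mathbb{C}}\subset\ker\ell$.}

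The second is the structure of the generalized Jacobian (Serre (1988, Chapter V)). Let $S$ be the set of poles of $\omega$, and let $\mathcal{D}$ be the space of differentials whose poles are no worse than those of $\omega$. There is a connected commutative algebraic group $A^*$ over $\Qb$ whose Lie algebra is the dual of $\mathcal{D}$. Its group of periods, the kernel of $\exp$, is $H_1(C\setminus S,\mathbb{Z})$, acting by integration. The exponential of the functional $\int_\gamma$ is the class of the divisor $\partial\gamma$, an algebraic point.

The group $A^*$ maps onto the Jacobian $A$ of $C$, and the kernel is the product of a torus and a vector group. The periods of the torus are the integer combinations of small loops about $S$. Differentials with at most simple poles vanish on the Lie algebra of the vector group.

\begin{lemma}\label{test}
If $\int_\gamma\omega\in\cL$, then $\im\int_\gamma\xi=0$.
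\end{lemma}

\begin{proof}
All Lie algebras are taken over $\mathbb{C}$. Write $\int_\gamma\omega=b_0+\sum_{l=1}^nb_l\lambda_l$, with the $b_l$ and $e^{\lambda_l}$ algebraic. Apply the subgroup theorem to
\begin{equation*}
G=A^*\times\mathbb{G}_a\times\mathbb{G}_m^n,\qquad
u=\Big(\int_\gamma,\,1,\,\lambda_1,\ldots,\lambda_n\Big),
\end{equation*}
and the form $\ell(X,y_0,\ldots,y_n)=X(\omega)-\sum b_ly_l$. Let $B$ be the image of the resulting subgroup $H$ in $A$. Then $\Lie B$ contains $\int_\gamma$, regarded as a functional on holomorphic differentials.

Let $H_0\subset A^*$ be the identity component of the kernel of $H\to\mathbb{G}_a\times\mathbb{G}_m^n$. Then $\omega$ vanishes on $\Lie H_0$. The group $H/H_0$ is connected and affine, so it has no nonzero abelian variety as a quotient. Hence $H_0$ also maps onto $B$.

The kernel of $H_0\to B$ has finitely many components. Therefore the group $\Lambda\subset H_1(C\setminus S,\mathbb{Z})$ of periods of $H_0$ maps onto a subgroup of finite index in the period lattice of $B$, and this subgroup spans $\Lie B$ over $\mathbb{R}$. Since $\Lie B$ is a complex vector space, there is a $\delta\in\Lambda\otimes\mathbb{R}$ with
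\begin{equation}
\int_\delta\zeta=\ii\int_\gamma\zeta\quad\text{for all holomorphic }\zeta,\qquad\int_\delta\omega=0 .  \label{delta}
\end{equation}

We claim that $\eta$ vanishes on $\Lie H_0$. The identity component of the kernel of $H_0\to B$ is the product of a vector group and a torus, and $\eta$ vanishes on the Lie algebra of the first. The Lie algebra of the torus is spanned by its periods. These are combinations of loops with integer coefficients $n_P$, and they satisfy $\sum n_P\res_P\omega=0$. Taking imaginary parts gives $\sum n_P\res_P\eta=0$. So $\eta$ descends to a complex linear form on $\Lie B$. Its real part vanishes on the image of $\Lambda$, hence everywhere, and the claim follows.

Equation \ref{delta} now gives
\begin{equation*}
0=\re\int_\delta(\omega-\ii\eta-\xi)=-\re\Big(\ii\int_\gamma\xi\Big)=\im\int_\gamma\xi ,
\end{equation*}
as required.
\end{proof}

\subsection{Calculation of $\im\int_\gamma\xi$}

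Return to the curve of Section 2, with $\nu$ odd and $d\geq2$. Let $E(x)$ be the product of the factors $x-x_i$ for which $m_i$ is even and $x_i$ exceeds an odd number of the points $a_1,\ldots,a_d$. Imaginary residues of $\omega$ can occur only over the zeros of $E$. Fix $c$ strictly between $a_1$ and the next larger $x_i$. We look for a differential
\begin{equation*}
\phi=\frac{q(x)}{E(x)}\frac{dx}{v},\qquad q\text{ a real polynomial},\quad\deg q<g+\deg E,
\end{equation*}
satisfying two conditions.
\begin{enumerate}
\item[(A)] $\omega-\phi$ has no residue over the zeros of $E$.
\item[(B)] $\re\int_{O_j}(\omega-\phi)=0$ for $1\leq j\leq g$.
\end{enumerate}
In (B) the oval is pushed off any poles that lie on it. Their residues are real, so the choice of detour is immaterial.

These are $g+\deg E$ real linear equations for $q$. In a solution of the homogeneous system, $E$ divides $q$ and $\int_{I_j}(q/E)\,dx/|v|=0$ for $1\leq j\leq g$. Then $q/E$ has $g$ zeros, so $q=0$. Thus there is a unique solution $q=q_t$. The equations involve only the half-plane $\re x>c$. They therefore define $q_t$, as a real analytic function of $t$, for \textit{all} $t<c$.

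For $t<a_1$, let $\eta_t$ be the differential with purely imaginary periods for which $\phi-\ii\eta_t$ is holomorphic. It exists because the residues of $\phi$ are purely imaginary. Define
\begin{equation}
\Delta(t)=2\int_{-\infty}^t\frac{q_t(x)}{E(x)}\frac{dx}{|v|}-\re\int_\gamma\eta_t ,\qquad t<a_1 .  \label{Delta}
\end{equation}
The last term depends only on the endpoints of $\gamma$, for which we may now take any vertical line through $(t,a_1)$. If $E=1$, then $\eta_t=0$. The coefficients of $\eta_t$ solve a nonsingular real linear system whose entries are real and imaginary parts of periods, so $\Delta$ is real analytic. Let $\Gamma$ be a lift of the line $\re x=c$.

\begin{lemma}\label{calc}
For $t<0$ we have $\im\int_\gamma\xi=\Delta(t)$. For all $t<c$ we have $\int_\Gamma\phi=\int_\Gamma\omega\neq0$.
\end{lemma}

\begin{proof}
Let $t<0$. By (A), all residues of $\omega-\phi$ are real. Hence $\beta\mapsto\re\int_\beta(\omega-\phi)$ is a linear functional on $H_1(C,\mathbb{R})$. It is invariant under the conjugation $(x,v)\mapsto(\bar x,\bar v)$, so it is determined by its values on the classes fixed by conjugation.

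Integration of $dx/v,\ldots,x^{g-1}dx/v$ identifies $H_1(C,\mathbb{R})$ with $\mathbb{C}^g$, and the fixed classes with $\mathbb{R}^g$. The ovals $O_1,\ldots,O_g$ are fixed, and they are independent by the count of zeros above. By (B), the functional vanishes. Thus $\omega-\phi$ has purely imaginary periods, and $\eta=\eta_t$, $\xi=\phi-\ii\eta_t$. Folding $\gamma$ onto the two sides of the cut $(-\infty,t]$ gives
\begin{equation*}
\int_\gamma\phi=2\ii\int_{-\infty}^t\frac{q_t}{E}\frac{dx}{|v|},
\end{equation*}
which proves the first assertion.

Exactly two finite branch points lie to the left of $\Gamma$, so $\Gamma$ is closed on $C$. Along it, $v(\bar x)=-\overline{v(x)}$ and $dx$ is imaginary. Hence $\int_\Gamma(\omega-\phi)$ is real. It is also a period, and so it is zero. By analyticity in $t$, it is zero for all $t<c$.

Finally put $x=c+\ii y$. Up to a nonzero constant, $\omega$ equals
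\begin{equation*}
x^{-1}(x-t)^{-\nu/2}\prod_{x_i<c}(x-x_i)^{-m_i/2}\prod_{x_i>c}(x_i-x)^{-m_i/2}\,dy .
\end{equation*}
As a function of $y$, this is a positive multiple of the characteristic function of $X-X'$, where $X$ and $X'$ are independent sums of gamma variables. Neither sum is empty, since $a_1<c<a_2$. The characteristic function is integrable, and its integral is $2\pi$ times the density of $X-X'$ at $0$. This is positive, because $X$ and $X'$ have positive densities on $(0,\infty)$.
\end{proof}

Combining Equation \ref{inv} with the two lemmas, we have for algebraic weights and algebraic $w$
\begin{equation}
\pi p(w)\in\cL\quad\Longrightarrow\quad\Delta(t)=0 .  \label{crit}
\end{equation}

\subsection{Degrees of Freedom with No Closed-Form Value}

\begin{theorem}\label{none}
Let $\nu$ be odd and $d\geq2$, and let the weights and $w>0$ be algebraic. Suppose that either
\begin{enumerate}
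\item[(a)] $m_2=\cdots=m_r=1$, or
\item[(b)] $r\leq3$ and all $m_i$ are odd.
\end{enumerate}
Then $p(w)$ is not a closed-form value. In particular it is transcendental.

The same conclusion holds for every finite nonempty sum, with positive algebraic coefficients, of such probabilities having all $m_i=1$. The values of $r$, $\nu$, $w$ and the weights may vary from term to term.
\end{theorem}

\begin{proof}
In both cases $E=1$, so by Equations \ref{Delta} and \ref{crit} it suffices to show that $q$ has a strict constant sign on $(-\infty,t)$. In case (b) we have $g=1$. Then $q$ is a constant, and it is nonzero because $\int_\Gamma\phi\neq0$.

In case (a), put $\varepsilon=(-1)^{\lfloor m_1/2\rfloor}$. By Equation \ref{R},
\begin{equation*}
f(x)=\varepsilon R(x)=x^{-1}(x-t)^{-(\nu-1)/2}(x-x_1)^{-\lfloor m_1/2\rfloor}.
\end{equation*}
Leibniz's rule gives $(-1)^jf^{(j)}>0$ on $(x_1,\infty)$ for every $j\geq0$. Condition (B) reads $\int_{I_j}(R-q)\,dx/|v|=0$, so $q=R$ at some point $y_j\in I_j$ for each $j=1,\ldots,g$. Since $\deg q<g$, Newton's interpolation formula gives
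\begin{equation*}
\varepsilon q(x)=\sum_{j=1}^gf[y_1,\ldots,y_j]\,(x-y_1)\cdots(x-y_{j-1}).
\end{equation*}
The divided difference in the $j$th term has sign $(-1)^{j-1}$. For $x<t$ the product has the same sign. Every term is therefore positive, and $\varepsilon\Delta(t)>0$.

For a sum $\sum b_lp_l$, apply Lemma \ref{test} to the disjoint union of the curves, with the differential $b_l\kappa_l\omega_l$ on the $l$th curve. All $m_i=1$, so $\varepsilon=1$ in each term. Hence $\im\int_\gamma\xi=\sum b_l\kappa_l\Delta_l>0$.
\end{proof}

For $r=2$ this is a complete answer: with algebraic weights and algebraic $w>0$, the number $p(w)$ is a closed-form value if and only if $m_1m_2\nu$ is even.

The case $\nu=1$, $m_i=1$ has a geometric meaning. For $r\geq2$ and distinct positive algebraic $\alpha_i$, the cone $\sum\alpha_iu_i^2\leq u_0^2$ contains a transcendental fraction of the unit sphere in $\mathbb{R}^{r+1}$.

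\subsection{Arbitrary Degrees of Freedom}

\begin{theorem}\label{finite}
Let $\nu$ be odd and $d\geq2$, and fix algebraic weights. Then $p(w)$ is a closed-form value for at most finitely many algebraic $w>0$.
\end{theorem}

\begin{proof}
By Equation \ref{crit}, it suffices to show that $\Delta$ has finitely many zeros in $(-\infty,0)$. We first prove that $|\Delta(t)|\to\infty$ as $t\uparrow a_1$, a point outside the range of statistical interest.

At $t=a_1$ we have $v=\pm\ii(x-a_1)\prod_{j\geq2}(a_j-x)^{1/2}$. The only singularity of $\phi$ in $\re x\leq c$ is then at most a simple pole at $a_1$, and $\phi/dx=O(|x|^{-3/2})$. So $\int_\Gamma\phi$ is a constant multiple of $q_{a_1}(a_1)$, and Lemma \ref{calc} shows that $q_{a_1}(a_1)\neq0$. Near $x=t$, the function $|v|$ is comparable to $((t-x)(a_1-x))^{1/2}$. The first integral in Equation \ref{Delta} therefore diverges logarithmically as $t\uparrow a_1$.

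The second term stays bounded. To see this, let $U_t$ be the Riemann sphere with the closures of $I_0,\ldots,I_g$ removed. The curve $C$ consists of two copies of $U_t$ joined along the ovals. For a zero $e$ of $E$, let $G_{t,e}$ be the Green function of $U_t$ with pole at $e$, taken with opposite signs on the two copies. By reflection it is harmonic on $C$, apart from the two points over $e$. Thus $2\partial G_{t,e}$ has simple poles with residues $\pm1$, and its real part is $dG_{t,e}$.

It follows that $\eta_t$ is a linear combination of the $2\partial G_{t,e}$. The coefficients are real multiples of $q_t(e)/|v(e)|$ by fixed constants, so they are bounded as $t\uparrow a_1$. Also $|G_{t,e}|$ is at most the Green function of the complement of the closure of $I_1$, which is finite at $\infty$ and does not depend on $t$. Hence $\re\int_\gamma\eta_t$ is bounded.

So $\Delta$ is analytic on $(-\infty,a_1)$ and not identically zero. Its negative zeros can accumulate only at $-\infty$. For $t\leq-1$, take all the contours above to be polygonal, with vertices depending linearly on $t$. By Cramer's rule, $\Delta$ is a quotient of polynomials in semialgebraic functions of $t$ and convergent integrals of semialgebraic functions depending on $t$.

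Comte, Lion, and Rolin (2000) proved that every such integral is a polynomial in globally subanalytic functions and their logarithms. For large $|t|$, the numerator of $\Delta$ is therefore a polynomial in $\log|t|$ whose coefficients are convergent Puiseux series in $1/|t|$. A function of this form which is not identically zero has no large zeros.
\end{proof}

Exceptional points do occur. Take $r=5$, $\alpha_i=1/i$, $(m_1,\ldots,m_5)=(1,2,1,2,1)$ and $\nu=1$. Then $d=3$, so $p$ is not Liouvillian. At $w=1/7$ we have $t=-1$. Fold $\gamma$ onto $(-\infty,-1]$, passing the pole at $0$, and substitute $u=(x-2)^2$. This gives
\begin{align*}
1-p(1/7)&=\frac{4\sqrt{15}}{\pi}\int_9^\infty\frac{du}{u(u-4)\sqrt{(u-1)(u-9)}}\\
&=\frac{2}{\pi}\arctan\sqrt{\frac35}-\frac{\sqrt{15}}{3\pi}\log2=0.1347\ldots,
\end{align*}
which is a closed-form value. Theorem \ref{none} therefore needs some restriction on the $m_i$.

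\section{Applications}

We return to the two test statistics studied by Dunkl and Ramirez (1999), and take their distributions from that paper.

\subsection{The $p$-Value of Cook's $D_I$}

Consider a Gaussian linear model whose $N\times k$ design matrix $\mathbf{X}_0$ has full rank. Delete a set $I$ of $r$ cases, with rows $\mathbf{Z}$, and let $\mathbf{X}$ be the remaining rows. Assume that $\mathbf{X}$ has rank $k$, that $\mathbf{Z}$ has rank $r$, and that $\nu=N-r-k\geq1$. Let $\hat{\boldsymbol{\beta}}_I$ and $s_I^2$ be the estimates from the remaining cases. The statistic
\begin{equation*}
D_I=(\hat{\boldsymbol{\beta}}_I-\hat{\boldsymbol{\beta}})'\mathbf{X}'\mathbf{X}(\hat{\boldsymbol{\beta}}_I-\hat{\boldsymbol{\beta}})/(rs_I^2)
\end{equation*}
has the generalized $F$ distribution with all $m_i=1$. Its weights are the canonical leverages, the eigenvalues of $\mathbf{K}=\mathbf{Z}(\mathbf{X}_0'\mathbf{X}_0)^{-1}\mathbf{Z}'$.

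\begin{theorem}
Suppose that $r\geq2$, the data are rational, the canonical leverages are distinct, and $0<D_I<\infty$. If $\nu$ is even, the $p$-value of $D_I$ has the form $1-\sqrt{b}$ with $b$ rational. If $\nu$ is odd, the $p$-value is transcendental, and so is the critical value at every rational level in $(0,1)$.
\end{theorem}

\begin{proof}
The leverages are algebraic and the observed $D_I$ is rational, so Theorem \ref{none} applies for odd $\nu$. It also shows that $p(w)$ cannot be rational at an algebraic $w>0$. For even $\nu$, put $z=\nu/(rw)$ and $L(z)=\det(\mathbf{I}+z\mathbf{K})^{-1/2}$. The Poisson formula for the tail of $\chi^2_\nu$ gives
\begin{equation}
1-p(w)=\sum_{j=0}^{\nu/2-1}\frac{(-z)^j}{j!}L^{(j)}(z),  \label{even}
\end{equation}
which is a rational multiple of $L(z)$.
\end{proof}

\subsubsection{Examples}

The two data sets analyzed by Dunkl and Ramirez (1999) fall on opposite sides of this result. For the Hald data and $I=\{6,8\}$, the leverages are $0.408676$ and $0.124019$, with $D_I=2.19331$ and $\nu=6$. The three terms of Equation \ref{even} reproduce their $p$-value $0.02181$.

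For the Longley data and $I=\{5,16\}$, the leverages are distinct and $\nu=7$. The exact $p$-value, which they report as $0.12927$, is transcendental. No finite combination of central $F$ probabilities, with algebraic coefficients and arguments, is equal to it.

\subsection{The Size of a Misspecified $T^2$ Test}

Suppose that an $n$-dimensional $T^2$ statistic uses a sample mean from a population with dispersion $\boldsymbol{\Sigma}$, and an independent covariance estimate from a population with dispersion $\boldsymbol{\Omega}$. Let both samples have size $N>n$. After the usual scaling, $T^2$ has the generalized $F$ distribution with $\nu=N-n$. The weights and the $m_i$ are the eigenvalues of $\boldsymbol{\Omega}^{-1}\boldsymbol{\Sigma}$ and their multiplicities.

Theorem \ref{function} shows that the true size is an elementary function of the control limit unless $N-n$ is odd and at least two eigenvalues have odd multiplicity. Suppose now that $n\geq2$, the matrices are rational, and the eigenvalues are simple. By Theorems \ref{function} and \ref{none}, the size at a positive algebraic control limit is transcendental exactly when $N-n$ is odd.

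\subsubsection{Example}

Table 1 of Dunkl and Ramirez (1999) takes $n=3$, $N=12$, $\boldsymbol{\Sigma}=\mathbf{I}$, and $\boldsymbol{\Omega}$ equicorrelated. For positive correlation, $(m_1,m_2)=(2,1)$, so $d=1$ and no series is needed. Put $y=3w/\nu$, and let $F$ be the $cdf$ of the central $F(1,\nu)$ distribution. Integrating out the exponential variable $\chi^2_2$ gives
\begin{equation*}
p(w)=1-F\Big(\frac{\nu y}{\alpha_2}\Big)
+\Big(1+\frac{y}{\alpha_1}\Big)^{-\nu/2}\Big(1-\frac{\alpha_2}{\alpha_1}\Big)^{-1/2}
F\Big(\frac{\nu y(\alpha_1-\alpha_2)}{\alpha_2(\alpha_1+y)}\Big).
\end{equation*}
For correlation $0.5$ the weights are $2$ and $1/2$. At $w=3.8625$ the formula gives their tabulated value $0.1231$.

In dimension $n=4$ with odd $N$, the same model has $(m_1,m_2)=(3,1)$ and odd $\nu$. There is then no Liouvillian formula, and for rational positive correlation there is no closed-form value at any positive algebraic control limit.

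\section{Conclusion}

Whether the generalized $F$ distribution with distinct weights has a closed form depends only on the parities of its degrees of freedom. When it has none, and the weights are algebraic, closed-form values occur at only finitely many positive algebraic points. They never occur if $r=2$ or if all $m_i=1$.

We have not bounded the number of exceptional points in general. We do not know whether any exist when $r\geq4$ and all $m_i$ are odd, or whether an exceptional value can be algebraic. Our statements about numbers concern linear forms in logarithms, and do not address arbitrary nested expressions in exponentials and logarithms.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ahmed, M., Ghazal, M., Mahadi, M., and Al-Naffouri, T. Y. (2026). Quadratic forms in Gaussian random variables: theoretical results and applications. arXiv:2605.09577.
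\item Arnold, V. I., Gusein-Zade, S. M., and Varchenko, A. N. (1988). \textit{Singularities of Differentiable Maps}, Vol. II. Birkh\"auser.
\item Box, G. E. P. (1954). Some theorems on quadratic forms applied in the study of analysis of variance problems, I. \textit{Ann. Math. Statist.} 25, 290--302.
\item Comte, G., Lion, J.-M., and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \textit{Illinois J. Math.} 44, 884--888.
\item Desrousseaux, P.-A., Tretkoff, M. D., and Tretkoff, P. (2008). Zariski-density of exceptional sets for hypergeometric functions. \textit{Forum Math.} 20.
\item Dunkl, C. F., and Ramirez, D. E. (1999). Computation of the generalized $F$ distribution. arXiv preprint, June 1999.
\item Huber, A., and W\"ustholz, G. (2022). \textit{Transcendence and Linear Relations of 1-Periods}. Cambridge University Press.
\item Imhof, J. P. (1961). Computing the distribution of quadratic forms in normal variables. \textit{Biometrika} 48, 419--426.
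\item Laurent, M. (1980). Transcendance de p\'eriodes d'int\'egrales elliptiques. \textit{J. Reine Angew. Math.} 316, 122--139.
\item Masser, D., and Zannier, U. (2020). Torsion points, Pell's equation, and integration in elementary terms. \textit{Acta Math.} 225, 227--312.
\item Osan, R., Chu, K. T., and Yu, R. (2026). Closed forms and open obstructions: the sample variance of three observations. arXiv:2609.25333.
\item Robbins, H., and Pitman, E. J. G. (1949). Application of the method of mixtures to quadratic forms in normal variates. \textit{Ann. Math. Statist.} 20, 552--560.
\item Schneider, T. (1937). Arithmetische Untersuchungen elliptischer Integrale. \textit{Math. Ann.} 113, 1--13.
\item Serre, J.-P. (1988). \textit{Algebraic Groups and Class Fields}. Springer.
\item van der Put, M., and Singer, M. F. (2003). \textit{Galois Theory of Linear Differential Equations}. Springer.
\item Wolfart, J. (1988). Werte hypergeometrischer Funktionen. \textit{Invent. Math.} 92, 187--216.
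\item W\"ustholz, G. (1989). Algebraische Punkte auf analytischen Untergruppen algebraischer Gruppen. \textit{Ann. of Math.} 129, 501--517.
\end{list}

\end{document}
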